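\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

\title{Unbiased Quantization Can Overfit: Tight Excess Risk of Quantized Federated Averaging and a Remedy by Subtractive Dithering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Unbiased gradient compression is usually analyzed as extra variance, which only slows training. Recent experiments suggest that it also harms generalization, especially when clients are heterogeneous. We prove that it can, and we determine by how much. For federated averaging with the standard stochastic quantizer (QSGD) on smooth convex Lipschitz losses in polynomial dimension, the worst-case excess population risk, capped at one, has order $1/\tau+\nu^2(1+\tau\zeta^2)$. Here $\tau\le\sqrt n$ is the total step length, $n$ is the sample size, $\nu$ is the step size scaled by the coarseness of the quantizer, and $\zeta$ measures heterogeneity. In particular, for every fixed bit width there is a problem on which the step size suggested by convergence theory gives training error $O(n^{-1/2})$ and constant excess risk. Variance does not explain this. A subtractively dithered quantizer with the same variance bound and no higher order of message length removes the overfitting term.
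\end{abstract}

\section{Introduction}
Federated learning (FL) saves communication by taking several local steps per round \cite{fedavg} and by compressing the updates. The standard unbiased compressor is stochastic quantization \cite{qsgd}. Its convergence theory \cite{qsgd,fedpaq} describes it by one number, the relative variance $q$. With $N$ clients, one reduces the step size to order $N/q$ and trains for longer.

Gu, Jin, Zhang and Dai \cite{gu} questioned whether this is the whole cost. In their experiments, compressed training ends in sharper regions of the loss, and the effect grows with coarser compression and with heterogeneity. They inferred that compression may hurt generalization and proposed a sharpness-aware remedy. Their theorems concern the training loss, so three questions remain. Can an unbiased compressor make a method overfit when the method would otherwise generalize? How does the harm depend on precision and heterogeneity? Is it a necessary price of short messages?

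We answer these questions for smooth convex losses. Uncompressed gradient descent is stable on this class \cite{hrs} and attains the optimal excess risk $O(n^{-1/2})$, so the effect of compression can be isolated. Table~\ref{tab} lists the rates. Our contributions are the following.

\begin{itemize}
\item We prove that stochastic quantization can overfit. At a step size of order $N/q$, the generalization gap can be a constant, however large the sample is and even with IID clients. To our knowledge, this is the first such result for a standard unbiased compressor at a step size for which training succeeds.
\item We determine the worst-case excess risk of quantized FedAvg up to absolute constants, jointly in the number of quantization levels, the number of clients, the step size, the horizon and the heterogeneity. Quantization causes a one-time loss $\nu^2$, and heterogeneity adds a loss $\tau\nu^2\zeta^2$ that grows throughout training.
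\item We show that subtractive dithering removes both losses. It lowers the number of rounds needed for excess risk $\epsilon$ by a factor of up to $\epsilon^{-1/2}$.
\end{itemize}

\begin{table}[h]
\centering
\caption{Worst-case rates of FedAvg in the setting of Corollary~\ref{cor}, for $q\ge N\ln n$, so that $\nu=\eta q/N$. Both compressors have training error $O(1/\tau+\nu\zeta^2)$.}
\label{tab}
\begin{tabular}{lll}
\toprule
Compressor & Excess risk (capped at 1) & Rounds for excess risk $\epsilon$\\
\midrule
None & $O(1/\tau)$ & $O(\epsilon^{-1})$\\
Stochastic quantization & $\Theta\big(1/\tau+\nu^2(1+\tau\zeta^2)\big)$ & $\Theta\big(\frac qN(\epsilon^{-3/2}+\zeta\epsilon^{-2})\big)$\\[2pt]
Dithered quantization & $O(1/\tau+\nu\zeta^2)$ & $O\big(\frac qN(\epsilon^{-1}+\zeta^2\epsilon^{-2})\big)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}
\noindent\textbf{Quantization and generalization.}
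Convergence of quantized methods is established in \cite{qsgd,fedpaq}. Such bounds control the population risk when each step uses fresh data, but not when clients reuse their datasets. Excess risk under quantization is analyzed for linear regression in \cite{zsz}. Stochastic rounding on quadratic objectives is studied in \cite{srquad}, where $\ell_1$ estimates for random matrices also appear.

The closest theoretical work is that of Shin and Park \cite{shin}, on gradient descent rounded to a fixed grid. For stochastic rounding they prove a one-step generalization lower bound, of order $1/n$ times the size of the rounding noise, and stability bounds that are tight for separable losses. Their general stability bound accumulates the full rounding variance. We use the same coupling of the rounding variables, but offset the noise against the contraction of the gradient step. This turns the factor $\nu$ into $\nu^2$, and our lower bound shows that $\nu^2$ is correct.

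\noindent\textbf{Stability and overfitting in convex learning.}
Our upper bound follows the stability method of \cite{hrs}, in the mean-square form of Lei and Ying \cite{leiying}. Stability of uncompressed FL under heterogeneity is treated in \cite{sun}. Gradient descent can overfit on nonsmooth losses \cite{akl}, and sharpness-aware methods can overfit on smooth ones \cite{svk}. Our construction borrows two ideas from this literature: assigning nearly orthogonal codewords to datasets, which goes back to Feldman \cite{feldman}, and recording the dataset in the iterate \cite{ssk}. The new step is to make mean-zero quantization noise write the codeword.

\noindent\textbf{Dithering.}
Subtractive dithering is classical \cite{schuchman}. In FL it has been used to reduce distortion \cite{uveqfed} and to prescribe the law of the error \cite{hegazy}. We do not claim the compressor as new. Our contribution is the proof that it generalizes where stochastic quantization does not.

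\section{Preliminaries}
\subsection{Federated Learning with Compressed Updates}
There are $N\ge2$ clients. Client $i$ holds $m$ samples from a distribution $\mathcal P_i$, and all $n=Nm$ samples are independent. For a loss $l(w,z)$ with $w\in\R^d$, let $F_i(w)=\E_{z\sim\mathcal P_i}l(w,z)$ and let $\hat F_i$ be the empirical loss of client $i$. Their averages over clients are $F$ and $\hat F$. Unmarked norms are Euclidean.

\textbf{FedAvg.} All clients participate and use exact local gradients. From a global model $w$, client $i$ sets $w_{i,0}=w$, runs $w_{i,k+1}=w_{i,k}-\eta_l\nabla\hat F_i(w_{i,k})$ for $K$ steps, and forms $G_i(w)=(w-w_{i,K})/(K\eta_l)$. With server rate $\eta_g$ and compressor $Q$, the global update is
\begin{equation}\label{update}
w^0=0,\qquad w^{t+1}=w^t-\frac{\eta}{N}\sum_{i=1}^N Q\big(G_i(w^t)\big),\qquad \eta=K\eta_l\eta_g .
\end{equation}
Our two compressors commute in law with scalar multiplication, so this is equivalent to compressing the model updates. After $T$ rounds the output is $\bar w=\frac1T\sum_{t<T}w^t$. We write $\tau=\eta T$ and $e(x)=Q(x)-x$.

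\textbf{Stochastic quantization \cite{qsgd}.} For an integer number of levels $a\ge1$, set $Q_a(0)=0$ and otherwise
\[
Q_a(x)_j=\delta\lfloor x_j/\delta+U_j\rfloor,\qquad \delta=\|x\|/a,
\]
where the $U_j$ are independent and uniform on $[0,1)$. This rounds each coordinate without bias to a neighboring multiple of $\delta$. Define
\[
\kappa=\frac{\sqrt d}{a},\qquad q_a=\min\{\kappa,\kappa^2\},\qquad \nu=\frac{\eta\kappa}{N}.
\]

\subsection{Training Error and Excess Risk}
Let $w^*$ minimize $F$. The \emph{training error} is $\E[\hat F(\bar w)-\hat F(w^*)]$, and the \emph{excess risk} is $\E F(\bar w)-F(w^*)$. The second minus the first is the generalization gap $\E[F(\bar w)-\hat F(\bar w)]$.

\section{The Mechanism and the Remedy}
\subsection{Rethinking Stochastic Quantization}
This subsection gives intuition only. A small coordinate $x_j$ is rounded with variance about $\delta|x_j|$. The injected variance is therefore linear in the $\ell_1$ norm of the gradient, whereas a gradient step dissipates an amount quadratic in its $\ell_2$ norm.

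Consider the loss $\frac12\|Px\|^2$, where $P$ projects onto a subspace on which $\|\cdot\|_1\asymp\sqrt d\,\|\cdot\|$. Suppose that other coordinates keep the client gradients at norm $\gamma$. In the time variable $\eta t$, the quantity $Y=\|Px\|^2$ roughly obeys
\[
\dot Y=-2Y+c\,\nu\gamma\sqrt Y .
\]
The value $Y=0$ is stationary, but every positive value reaches order $(\nu\gamma)^2$ in bounded time. From then on, noise accumulates in the kernel of $P$ at rate $(\nu\gamma)^2$, and the training loss does not register it. The quantizer thus amplifies a tiny data-dependent signal, and a family of such amplifiers can record the dataset. The norm $\gamma$ is of order one early in training and of order $\zeta$ later, which gives the total $\nu^2(1+\tau\zeta^2)$.

\subsection{Overall Algorithm with Subtractive Dithering}
The amplification disappears if the noise depends on the input in a Lipschitz way. Algorithm~\ref{alg} achieves this for a target variance $q\in(0,d]$, using a random seed shared by the client and the server. It replaces $Q$ in \eqref{update}. When $q=q_a\le1$, the client sends exactly the message of $Q_a$, and only the decoding changes.

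\begin{algorithm}[h]
\caption{Dithered quantizer $\tilde Q_q(x)$}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Shared:} a uniform set $I\subseteq[d]$ of size $d'=\min\{d,\lceil2d/q\rceil\}$, and independent uniform $U_j\in[0,1)$.
\State \textbf{At the client:} send $\delta=\|x_I\|\sqrt{q/d}$ and the integers $L_j=\lfloor x_j/\delta+U_j\rfloor$, $j\in I$ (all zero if $\delta=0$).
\State \textbf{At the server:} output $\frac{d}{d'}\,\delta\,(L_j-U_j+\frac12)$ for $j\in I$, and $0$ for $j\notin I$.
\end{algorithmic}
\end{algorithm}

\section{Generalization Analysis}
All proofs are in the Appendix. Constants hidden by $O$, $\Omega$, $\Theta$ and $\asymp$ are absolute.

\begin{assumption}[Loss]\label{A1}
Each $l(\cdot,z)$ is convex, $1$-smooth and $1$-Lipschitz, and $F$ has a minimizer with $\|w^*\|\le1$.
\end{assumption}

\begin{assumption}[Heterogeneity]\label{A2}
For all $i$ and $w$, $\|\nabla F_i(w)-\nabla F(w)\|\le\sigma_g\le1$. We put $\zeta^2=\sigma_g^2+1/m$.
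\end{assumption}

\begin{assumption}[Compressor]\label{A3}
For all $x$, $\E e(x)=0$ and $\E\|e(x)\|^2\le q\|x\|^2$. Each call uses fresh randomness.
\end{assumption}

\begin{assumption}[Step sizes]\label{A4}
$\eta(1+q/N)\le1/16$, $K\eta_l\le1/4$, and $(K-1)^2\eta_l^2\,\tau\le1$.
\end{assumption}

The first two step-size conditions are the usual ones, up to constants. The third makes client drift negligible. It is automatic for $K=1$, and also for the rate $\eta_l=1/(K\sqrt T)$ used in \cite{gu}.

We say that $Q$ has \emph{roughness} $\vartheta$ if, for all $x$ and $y$, the outputs $Q(x)$ and $Q(y)$ can be coupled, measurably in $(x,y)$, so that
\begin{equation}\label{rough}
\frac\eta N\,\E\|e(x)-e(y)\|^2\le\frac12\|x-y\|^2+\vartheta\big(\|x\|^2+\|y\|^2\big).
\end{equation}
Under Assumption~\ref{A3}, the independent coupling gives $\vartheta=\eta q/N$.

\begin{lemma}\label{lem:comp}
Let $q=q_a$ and let Assumption~\ref{A4} hold. Both $Q_a$ and $\tilde Q_q$ satisfy Assumption~\ref{A3}. The quantizer $Q_a$ has roughness $2\nu^2$, and $\tilde Q_q$ has roughness $0$. For $a\le\sqrt d$, a message of $\tilde Q_q$ consists of one real number and $O(a\sqrt d)$ bits.
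\end{lemma}

\begin{remark}
For $a\le\sqrt d$ and an input with entries of equal magnitude, $Q_a$ sends one real number and, on average, $a\sqrt d$ nonzero signed entries. For $a>\sqrt d$ the two messages coincide. So dithering does not increase the order of the worst-case message length.
\end{remark}

\begin{theorem}[Upper bound]\label{thm:up}
Let Assumptions~\ref{A1}--\ref{A4} hold, let $Q$ have roughness $\vartheta$, and let $\tau\le\sqrt n$. Then
\begin{align*}
\E[\hat F(\bar w)-\hat F(w^*)]&\le O\Big(\frac1\tau+\frac{\eta q\zeta^2}{N}\Big),\\
\E F(\bar w)-F(w^*)&\le O\Big(\frac1\tau+\frac{\eta q\zeta^2}{N}+\vartheta\,(1+\tau\zeta^2)\Big).
\end{align*}
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:low}
Fix any $N\ge2$, $m,a,K,T\ge1$, $\sigma_g\in[0,1]$ and $d\ge n^{20}$. Let Assumption~\ref{A4} hold with $q=q_a$, and let $\eta\le1/\ln n$. There are a loss and client distributions satisfying Assumptions~\ref{A1} and~\ref{A2} for which FedAvg with $Q_a$ has
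\[
\E F(\bar w)-F(w^*)=\Omega\Big(\min\Big\{1,\ \frac1\tau+\frac\tau n+\nu^2(1+\tau\zeta^2)\Big\}\Big).
\]
The same bound holds for the last iterate $w^T$. If $\sigma_g=0$, the client distributions are identical.
\end{theorem}

The condition $\eta\le1/\ln n$ follows from Assumption~\ref{A4} when $q_a\ge N\ln n$. Since $d\ge n^{20}$, this covers every fixed bit width once $n$ is large.

\begin{corollary}\label{cor}
Let $d\ge n^{20}$, $n\ge3$ and $q=q_a$.
\begin{enumerate}
\item \emph{(Tight rate.)} Let Assumption~\ref{A4} hold, with $\eta\le1/\ln n$ and $\tau\le\sqrt n$. The supremum $\mathcal E$ of the excess risk of FedAvg with $Q_a$, over all problems satisfying Assumptions~\ref{A1} and~\ref{A2}, obeys
\[
\min\{1,\mathcal E\}=\Theta\big(\min\{1,\ 1/\tau+\nu^2(1+\tau\zeta^2)\}\big).
\]
\item \emph{(Overfitting.)} Let $q\ge N\ln n$, $N\le\sqrt n$, $K=\eta_g=1$, $\eta=N/(32q)$ and $T=\lfloor\sqrt n/\eta\rfloor$. On some IID problem, $Q_a$ has training error at most $O(n^{-1/2})$ and excess risk $\Omega(1)$. With the same schedule, $\tilde Q_q$ and uncompressed FedAvg have excess risk $O(n^{-1/2})$.
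\item \emph{(Rounds.)} Let $q\ge N\ln n$ and $C/\sqrt n\le\epsilon\le1/C$ for a large absolute constant $C$. The least $T$ for which some schedule obeying Assumption~\ref{A4} guarantees excess risk $\epsilon$ is
\[
\Theta\Big(\frac qN\Big(\frac1{\epsilon^{3/2}}+\frac{\zeta}{\epsilon^2}\Big)\Big)\ \text{ for }Q_a,
\qquad
O\Big(\frac qN\Big(\frac1{\epsilon}+\frac{\zeta^2}{\epsilon^2}\Big)\Big)\ \text{ for }\tilde Q_q .
\]
\end{enumerate}
\end{corollary}

\begin{remark}
The rate has the qualitative features reported in \cite{gu}. The harm is present for IID data, increases with heterogeneity, and is divided by four whenever $a$ doubles. At the largest step size, when $q\ge N$, it matches the general bound with $\vartheta=\eta q/N$. In that regime stochastic quantization is as harmful as any unbiased compressor of variance $q$ can be.
\end{remark}

\begin{remark}
Overfitting requires neither large variance nor long training. For large $n$, take $a=\sqrt d$ (so $q_a=1$), $N=2$, $K=1$, $\eta=1/\ln n$ and $\sigma_g^2=n^{-1/2}\ln^2n$. After $\lfloor\sqrt n\ln n\rfloor$ rounds, the training error is at most $O(n^{-1/2}\ln n)$ and the excess risk can be $\Omega(1)$.
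\end{remark}

\begin{remark}\label{rem:hess}
The harm need not appear as sharpness. On the event on which our construction overfits, $\nabla^2\hat F$ is the same matrix at the quantized and the uncompressed outputs.
\end{remark}

\section{Conclusion}
Stochastic quantization can make a stable learning method overfit, and its worst-case cost on smooth convex losses has order $\nu^2(1+\tau\zeta^2)$. The cost comes from the square-root dependence of the noise on the input, and subtractive dithering removes it. The lower bound is a worst-case statement: the instance depends on the schedule, and we have not optimized the exponent in $d\ge n^{20}$. We have not analyzed mini-batches, partial participation or sharpness-aware steps, nor tested whether the mechanism occurs in neural networks.

\begin{thebibliography}{99}
\bibitem{fedavg} B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' AISTATS, 2017.
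\bibitem{qsgd} D. Alistarh, D. Grubic, J. Li, R. Tomioka, and M. Vojnovic, ``QSGD: Communication-efficient SGD via gradient quantization and encoding,'' NeurIPS, 2017.
\bibitem{fedpaq} A. Reisizadeh, A. Mokhtari, H. Hassani, A. Jadbabaie, and R. Pedarsani, ``FedPAQ: A communication-efficient federated learning method with periodic averaging and quantization,'' AISTATS, 2020.
\bibitem{gu} Y. Gu, R. Jin, Z. Zhang, and H. Dai, ``Gradient compression may hurt generalization: A remedy by synthetic data guided sharpness aware minimization,'' arXiv:2602.11584, 2026.
\bibitem{hrs} M. Hardt, B. Recht, and Y. Singer, ``Train faster, generalize better: Stability of stochastic gradient descent,'' ICML, 2016.
\bibitem{zsz} D. Zhang, J. Su, and D. Zou, ``Learning under quantization for high-dimensional linear regression,'' arXiv:2510.18259, 2025.
\bibitem{srquad} ``On gradient descent with stochastic rounding on fixed-point grids for quadratic objectives,'' arXiv:2612.06845, 2026.
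\bibitem{shin} J. Shin and S. Park, ``Uniform stability and generalization error of GD and SGD on fixed-point parameters,'' arXiv:2606.06934, 2026.
\bibitem{leiying} Y. Lei and Y. Ying, ``Fine-grained analysis of stability and generalization for stochastic gradient descent,'' ICML, 2020.
\bibitem{sun} Z. Sun, X. Niu, and E. Wei, ``Understanding generalization of federated learning via stability: Heterogeneity matters,'' arXiv:2306.03824, 2023.
\bibitem{akl} I. Amir, T. Koren, and R. Livni, ``SGD generalizes better than GD (and regularization doesn't help),'' COLT, 2021.
\bibitem{svk} M. Schliserman, S. Vansover-Hager, and T. Koren, ``Flat minima and generalization: Insights from stochastic convex optimization,'' arXiv:2511.03548, 2025.
\bibitem{feldman} V. Feldman, ``Generalization of ERM in stochastic convex optimization: The dimension strikes back,'' NeurIPS, 2016.
\bibitem{ssk} M. Schliserman, U. Sherman, and T. Koren, ``The dimension strikes back with gradients: Generalization of gradient methods in stochastic convex optimization,'' ALT, 2025.
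\bibitem{schuchman} L. Schuchman, ``Dither signals and their effect on quantization noise,'' IEEE Trans. Commun. Technol., vol. 12, 1964.
\bibitem{uveqfed} N. Shlezinger, M. Chen, Y. C. Eldar, H. V. Poor, and S. Cui, ``UVeQFed: Universal vector quantization for federated learning,'' IEEE Trans. Signal Process., vol. 69, 2021.
\bibitem{hegazy} M. Hegazy, R. Leluc, C. T. Li, and A. Dieuleveut, ``Compression with exact error distribution for federated learning,'' AISTATS, 2024.
\bibitem{kashin} B. S. Kashin, ``Diameters of some finite-dimensional sets and classes of smooth functions,'' Izv. Akad. Nauk SSSR Ser. Mat., vol. 41, 1977.
\bibitem{ball} K. Ball, ``An elementary introduction to modern convex geometry,'' in \emph{Flavors of Geometry}, 1997, Lecture 4.
\end{thebibliography}

\appendices
\section{Generalization Analysis}
\subsection{Technical Preliminaries}
Let $f$ be the fractional part of $|x_j|/\delta$. The error $e(x)_j$ of $Q_a$ is centered and has variance $\delta^2f(1-f)$. Hence
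\begin{equation}\label{var}
|e(x)_j|\le\delta,\qquad \delta|x_j|-x_j^2\le\E\, e(x)_j^2\le\min\{\delta|x_j|,\delta^2\}.
\end{equation}
In particular, zero coordinates stay zero.

\begin{lemma}[Local steps]\label{lem:local}
Let Assumptions~\ref{A1} and~\ref{A4} hold, and put $\beta=(K-1)\eta_l$ and $g_i=\nabla\hat F_i(w)$. Then:
\begin{enumerate}
\item[(a)] $\|G_i(w)\|\le\|g_i\|$ and $\|G_i(w)-g_i\|\le\beta\|g_i\|$;
\item[(b)] $\langle G_i(w),w-w^*\rangle\ge\hat F_i(w)-\hat F_i(w^*)-\frac12\beta^2\|g_i\|^2$;
\item[(c)] $\langle G_i(w)-G_i(w'),w-w'\rangle\ge\|G_i(w)-G_i(w')\|^2$;
\item[(d)] replacing one sample of client $i$ changes $G_i(w)$ by at most $2/m$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $u_k$ be the difference of the gradients at step $k$ of the local runs from $w$ and $w'$. Cocoercivity gives
\begin{equation}\label{coco}
\|w_{i,k+1}-w'_{i,k+1}\|^2\le\|w_{i,k}-w'_{i,k}\|^2-\eta_l(2-\eta_l)\|u_k\|^2 .
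\end{equation}
So a local step is nonexpansive, and gradient norms do not increase along a run. Thus $\|w_{i,k}-w\|\le\beta\|g_i\|$ for $k<K$, which gives (a). For (b), average the inequality $\langle\nabla\hat F_i(x),w-w^*\rangle\ge\hat F_i(w)-\hat F_i(w^*)-\frac12\|x-w\|^2$ over $x=w_{i,k}$. For (c), let $u=G_i(w)-G_i(w')$, which is the mean of the $u_k$. Summing \eqref{coco} gives $\|w-w'-K\eta_lu\|^2\le\|w-w'\|^2-K\eta_l(2-\eta_l)\|u\|^2$; now expand the left side. For (d), the gradient maps differ by at most $2/m$, so each step separates the runs by at most $2\eta_l/m$.
\end{proof}

\begin{lemma}[Kashin projection]\label{lem:kashin}
For every even $p$ there is an orthogonal projection $P$ on $\R^p$ of rank $p/2$, with all diagonal entries $1/2$, such that $\|u\|_1\asymp\sqrt p\,\|u\|$ on its range.
\end{lemma}
\begin{proof}
Kashin's theorem \cite{kashin,ball} gives an orthogonal matrix $W$ of order $p/2$ with $\|u\|_1+\|Wu\|_1\ge c\sqrt p\,\|u\|$ for all $u$, where $c>0$ is absolute. Take $P=\frac12\left(\begin{smallmatrix}I&W^\top\\W&I\end{smallmatrix}\right)$, the projection onto $\{(u,Wu)\}$. The upper bound is Cauchy--Schwarz.
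\end{proof}

\begin{lemma}[Quadratic forms]\label{lem:quad}
Let $\xi\in\R^p$ have independent coordinates, each a sum of independent centered variables bounded by $\delta$. Let $\varsigma_j=\E\xi_j^2\le\varsigma$ and $V=\sum_j\varsigma_j$. If $\Pi$ is an orthogonal projection with diagonal entries $1/2$ and $\Pi u=u$, then
\[
\E\|u-\Pi\xi\|^2=\|u\|^2+V/2,\qquad \Var\|u-\Pi\xi\|^2\le8\varsigma\|u\|^2+2(\delta^2+5\varsigma)V .
\]
\end{lemma}
\begin{proof}
Expand the square as $\|u\|^2-2\langle u,\xi\rangle+\xi^\top\Pi\xi$, which gives the mean. The linear term has variance at most $4\varsigma\|u\|^2$. The quadratic term has variance at most $\sum_j\E\xi_j^4+2\sum_{j\ne k}\Pi_{jk}^2\varsigma_j\varsigma_k$. Now use $\E\xi_j^4\le\delta^2\varsigma_j+3\varsigma_j^2$ and $\sum_k\Pi_{jk}^2\le1$.
\end{proof}

We also use two standard facts of convex analysis. First, let $f$ be convex, $L$-smooth and bounded below, with conjugate $f^*$, and define
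\[
[f](w)=\max_{\|u\|\le1/2}\{\langle u,w\rangle-f^*(u)\}.
\]
This function is convex and $\frac12$-Lipschitz. It is $L$-smooth because its conjugate is $1/L$-strongly convex. It has the value and gradient of $f$ wherever $\|\nabla f\|\le1/2$.

Second, let $H(s)=s^2/2$ for $|s|\le1$ and $H(s)=|s|-1/2$ otherwise. For a nonempty closed convex set $\cK$, the function $H(\dist(\cdot,\cK))$ is the Moreau envelope of the distance. It is therefore convex, $1$-smooth and $1$-Lipschitz.

\subsection{Proof of Lemma \ref{lem:comp}}
\emph{Stochastic quantization.} Assumption~\ref{A3} follows by summing \eqref{var}. Put $\varepsilon(s)=\lfloor s+U\rfloor-s$. The difference $\lfloor s+U\rfloor-\lfloor s'+U\rfloor$ has mean $s-s'$ and is supported on two consecutive integers. Hence $\E(\varepsilon(s)-\varepsilon(s'))^2\le|s-s'|$.

Let $\|x\|\ge\|y\|>0$, let $\hat x,\hat y$ be the corresponding unit vectors, and use the same $U_j$ for both inputs. Applying $\varepsilon$ coordinatewise,
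\[
e(x)-e(y)=\frac{\|x\|-\|y\|}a\,\varepsilon(a\hat x)+\frac{\|y\|}a\big(\varepsilon(a\hat x)-\varepsilon(a\hat y)\big).
\]
Projection onto the ball of radius $\|y\|$ is nonexpansive, so $\|y\|\,\|\hat x-\hat y\|\le\|x-y\|$. With $\|\cdot\|_1\le\sqrt d\,\|\cdot\|$ we obtain
\[
\E\|e(x)-e(y)\|^2\le2\kappa(\|x\|-\|y\|)^2+2\kappa\|y\|\,\|x-y\|\le2\kappa\|x\|\,\|x-y\| .
\]
This also holds for $y=0$. Since $2\nu\|x\|\|x-y\|\le\frac12\|x-y\|^2+2\nu^2\|x\|^2$, the roughness is $2\nu^2$.

\emph{Dithered quantization.} For every real $s$, the variable $\lfloor s+U\rfloor-U+\frac12-s$ is uniform on $(-\frac12,\frac12]$. So $\tilde Q_q(x)$ has the law of $\frac d{d'}(x_I+\|x_I\|\sqrt{q/d}\;\tilde U_I)$, where $\tilde U$ has independent uniform entries on this interval and is independent of $I$. This is unbiased. Use the same $(I,\tilde U)$ for $x$ and $y$. Then
\[
\E\|e(x)-e(y)\|^2=\Big(\frac d{d'}-1\Big)\|x-y\|^2+\frac{qd}{12d'}\E(\|x_I\|-\|y_I\|)^2\le\Big(\frac q2+\frac q{12}\Big)\|x-y\|^2 .
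\]
Taking $y=0$ gives Assumption~\ref{A3}, and $\eta q/N\le1/16$ gives roughness $0$. The integer vector $L$ has norm at most $\sqrt{d/q}+\sqrt{d'}$. For $a\le\sqrt d$ we have $d/q=a\sqrt d\le d'\le3a\sqrt d$. Thus $\|L\|_1\le2d'$, and signed unary coding uses $O(a\sqrt d)$ bits. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:up}}
Define the nonnegative, convex and $1$-smooth function
\[
\tilde l(w,z)=l(w,z)-l(w^*,z)-\langle\nabla l(w^*,z),w-w^*\rangle .
\]
Let $B_t$ be the expectation of the average of $\tilde l(w^t,\cdot)$ over the training set. Put
\[
D_t=\E\|w^t-w^*\|^2,\qquad \mathcal G_t=\frac1N\sum_i\E\|\nabla\hat F_i(w^t)\|^2,\qquad \phi=\frac{\eta q\zeta^2}N .
\]
Independence gives $\E\|\nabla\hat F(w^*)\|^2\le1/n$ and $\E\|\nabla\hat F_i(w^*)\|^2\le\zeta^2$. Together with $\|\nabla\tilde l\|^2\le2\tilde l$, these imply
\begin{equation}\label{basic}
\mathcal G_t\le4B_t+2\zeta^2,\quad \E\|\nabla\hat F(w^t)\|^2\le4B_t+\frac2n,\quad \big|\E[\hat F(w^t)-\hat F(w^*)]-B_t\big|\le\sqrt{D_t/n}.
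\end{equation}

\emph{Training error.} Expand $D_{t+1}$. Lemma~\ref{lem:local}(a,b), Assumption~\ref{A3} and \eqref{basic} give
\begin{align*}
D_{t+1}&\le D_t-2\eta B_t+2\eta\sqrt{D_t/n}+2\eta^2(4B_t+2/n)+\eta(2\beta^2+\eta q/N)\mathcal G_t\\
&\le D_t-\eta B_t+2\eta\sqrt{D_t/n}+4\eta^2/n+4\eta\beta^2\zeta^2+2\eta\phi .
\end{align*}
The second line uses $8\eta+4\eta q/N+8\beta^2\le1$. Let $D=\max_{t\le T}D_t$. Since $\tau\le\sqrt n$, $\tau\beta^2\le1$ and $\zeta^2\le2$, summing yields
\[
D_t+\eta\sum_{j<t}B_j\le10+2\sqrt D+2\tau\phi\le D/2+12+2\tau\phi\qquad(t\le T).
\]
Hence $D$ and $\eta\sum_{t<T}B_t$ are both at most $24+4\tau\phi$. Convexity, \eqref{basic} and $\sqrt{D/n}\le\sqrt D/\tau$ now give the first claim. Since $\phi\le\zeta^2/16$, we also get
\begin{equation}\label{energy}
\eta\sum_{t<T}\mathcal G_t\le96+3\tau\zeta^2 .
\end{equation}

\emph{Stability.} Replace one sample by an independent copy, and mark the new run with primes. Couple the two runs by \eqref{rough}, independently across clients and rounds. Fix $t$ and put $\Delta=w^t-w'^t$. Write $G_i(w^t)-G_i'(w'^t)=u_i+\rho_i$, where $u_i=G_i(w^t)-G_i(w'^t)$. By Lemma~\ref{lem:local}(d), at most one $\rho_i$ is nonzero, and its norm is at most $2/m$.

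Let bars denote averages over clients, and let $\mathcal U=\frac1N\sum_i\|u_i\|^2$. Lemma~\ref{lem:local}(c) gives $\|\Delta-\eta\bar u\|^2\le\|\Delta\|^2-\eta\,\mathcal U$. Therefore
\[
\|\Delta-\eta\bar u-\eta\bar\rho\|^2\le\|\Delta\|^2-\eta\,\mathcal U+4\eta\|\Delta\|/n+4\eta^2/n^2 .
\]
The differences of the compression errors are centered and independent across clients. By \eqref{rough}, they add a conditional variance of at most
\[
\eta\,\mathcal U+\frac{4\eta}{nm}+\frac{\eta\vartheta}N\sum_i\big(\|G_i(w^t)\|^2+\|G_i'(w'^t)\|^2\big).
\]
The terms in $\mathcal U$ cancel. The two runs have the same law, so $S_t=\E\|w^t-w'^t\|^2$ satisfies
\[
S_{t+1}\le S_t+4\eta\sqrt{S_t}/n+8\eta/n+2\eta\vartheta\mathcal G_t .
\]
Let $S=\max_{t\le T}S_t$. Sum this recursion, and use \eqref{energy} and $4\tau\sqrt S/n\le S/2+8\tau^2/n^2$. This gives
\[
S\le S^*:=32/\tau+4\vartheta(96+3\tau\zeta^2).
\]

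\emph{Excess risk.} Smoothness and $\|\nabla\tilde l\|^2\le2\tilde l$ give $\tilde l(w',z)\le2\tilde l(w,z)+\|w-w'\|^2$. Apply this to $w^t$, $w'^t$ and the replaced sample $z$, which is independent of $w'^t$. Average over the $n$ choices of the replaced sample. Since $\nabla F(w^*)=0$, the result is
\[
\E F(w^t)-F(w^*)\le2B_t+S^* .
\]
Averaging over $t$ and using convexity proves the second claim. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:low}}
\textbf{Step 0: Reductions.}
The quantizer is exact on vectors with one nonzero coordinate, so it has no effect on the next two problems.

Take $l(w)=\theta H(w_1-1)$ with $\theta=\min\{1,1/(2\tau)\}$. Every iterate has $w_1\le\tau\theta\le1/2$, so the excess risk is at least $\theta/8$.

Next take $l(w,z)=\frac12zw_1+\frac1{8\sqrt n}H(w_1)$ with uniform $z\in\{\pm1\}$. By the Paley--Zygmund inequality, the sample mean has magnitude at least $1/(2\sqrt n)$ with probability at least $3/16$. On this event each round moves $w_1$ in one fixed direction by at least $\eta/(8\sqrt n)$. If $\tau\ge32\sqrt n$, both outputs then have $|w_1|\ge\tau/(32\sqrt n)\ge1$, and the excess risk is $\Omega(\tau/n)$. If $\tau<32\sqrt n$, then $\tau/n=O(1/\tau)$.

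These problems give the bound $\Omega(\min\{1,1/\tau+\tau/n\})$. This is $\Omega(1)$ if $n$ is bounded, if $\tau$ is bounded, or if $\tau>n$. So we may assume $n\ge n_0$ and $\tau_0\le\tau\le n$. It remains to prove the bound $\Omega(\min\{1,\nu^2\Gamma\})$, where
\[
\Gamma=1+\tau\zeta^2 .
\]
Assumption~\ref{A4} gives $\nu\le1$, because $\kappa\le\max\{1,q_a\}$.

The absolute constants are fixed in the following order. First come $c_0,\dots,c_3$, $C_1,C_2,C_3,C_Y,C_Z$ and $\tau_0$, as they arise below. Next comes an integer $\Lambda\ge\max\{9C_Y,12C_Z/c_3\}$, on which none of them depends. Last comes $n_0$.

\medskip
\textbf{Step 1: The instance.}
Let $r=\lceil13\Lambda n\ln n\rceil$. To each $n$-subset $A$ of $[n^2]$ we assign a set $\cC_A\subset[r]\times[\Lambda]$ such that
\begin{equation}\label{code}
|\cC_A|=r,\qquad |\cC_A\cap\cC_{A'}|\le2r/\Lambda\quad(A\ne A').
\end{equation}
Graphs of independent random maps $[r]\to[\Lambda]$ work with positive probability. Indeed, by the Chernoff bound each of the at most $n^{4n}$ pairs fails with probability at most $e^{-r/(3\Lambda)}<n^{-4n}$.

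Let $p$ be the largest even integer with $p\le d/(2\Lambda r)$. Then $p\ge n^{18}$, and
\begin{equation}\label{omega}
\omega:=\nu\sqrt{p/d}=\frac{\eta\sqrt p}{aN}\quad\text{satisfies}\quad\frac{\nu^2}{4\Lambda}\le r\omega^2\le\frac1\Lambda .
\end{equation}
Write $w=(y,y',v,x)$, with $y,y'\in\R$ and $v\in\R^{n^2}$. The part $x$ has one block $x_b\in\R^p$ for each $b\in[r]\times[\Lambda]$. The remaining coordinates are unused. Let $P$ be given by Lemma~\ref{lem:kashin}, acting on $x$ block by block, and let $P^\perp=I-P$. Fix orthonormal vectors $u_1,\dots,u_{n^2}\in\R^p$ in its range.

\emph{The seed.} Fix a smooth $\chi:\R\to[0,1]$ equal to $1$ on $(-\infty,\frac1{100}]$ and to $0$ on $[\frac1{25},\infty)$. Fix a smooth, compactly supported $\varphi$ with $\varphi(s)=s$ on $[-3,3]$. For $z\in[n^2]$ define
\begin{gather*}
J_A=\{v:\ v_j\ge\tfrac1{2n}\text{ for }j\in A,\ v_j=0\text{ for }j\notin A\},\qquad \psi_A(v)=\chi\big(n^2\dist(v,J_A)^2\big),\\
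h_z(v,x)=\frac{c_0\omega\sqrt r}{n^2}\sum_A\psi_A(v)\,\varphi\Big(r^{-1/2}\sum_{b\in\cC_A}\langle u_z,x_b\rangle\Big).
\end{gather*}
The convex sets $J_A$ are at least $1/(2n)$ apart, so the $\psi_A$ have disjoint closed supports. Each $\nabla\psi_A$ is bounded by $O(n)$ and is $O(n^2)$-Lipschitz. Since $\omega\sqrt r\le1$, a small $c_0\le1$ ensures that $\|\nabla h_z\|\le1/(100n)$ and that $\nabla h_z$ is $1$-Lipschitz.

Put $\lambda=1/16$, let $\one_z$ be the $z$th basis vector, and set
\[
f_z(w)=\lambda\Big[\tfrac18(y-\tfrac12)^2+\tfrac12\|v-\one_z\|^2+\tfrac12\|Px\|^2+h_z(v,x)\Big].
\]
The function $h_z$ is bounded and depends only on $(v,Px)$. So $f_z$ is convex, $\frac18$-smooth and bounded below.

\emph{The loss.} Let $R^2=3C_Zr\omega^2\Gamma/\Lambda$, and define the closed convex sets
\[
\cK_z=\Big\{x:\ \sum_{b\in\cC_{A}}\|P^\perp x_b\|^2\le R^2\text{ for every }A\not\ni z\Big\}.
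\]
Choose numbers $\sigma_i$ with $\sum_i\sigma_i=0$ and $\sigma_g/2\le|\sigma_i|\le\sigma_g$. Pairs $\pm\sigma_g$ work, together with one triple $\sigma_g(1,-\frac12,-\frac12)$ if $N$ is odd. A sample of client $i$ is $(z,\sigma_i)$, with $z$ uniform on $[n^2]$. The loss is
\[
l\big(w,(z,\sigma)\big)=[f_z](w)+\tfrac14\sigma y'+\tfrac14H\big(\dist(x,\cK_z)\big).
\]
It is convex, $1$-smooth and $1$-Lipschitz, and Assumption~\ref{A2} holds.

Consider $w^*=(\frac12,0,n^{-2}(1,\dots,1),0)$. All $\psi_A$ vanish near this point, $\|\nabla f_z(w^*)\|<\frac12$, and $\E_z\nabla f_z(w^*)=0$. The last term of the loss vanishes there as well. So $w^*$ minimizes $F$, it has norm at most $1$, and
\begin{equation}\label{test}
F(w)-F(w^*)\ge\tfrac14\,\E_zH\big(\dist(x,\cK_z)\big).
\end{equation}

\medskip
\textbf{Step 2: The client updates.}
With probability at least $1/2$, the $n$ sampled values of $z$ are distinct. Fix such a sample. From now on $A$ is the set of sampled values and $A_i$ is the part held by client $i$. Put $\mu=\frac1n\sum_{z\in A}\one_z$ and $\mu_i=\frac1m\sum_{z\in A_i}\one_z$, and define
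\[
\alpha=\frac{1-(1-\eta_l\lambda)^K}{K\eta_l},\qquad \alpha'=\frac{1-(1-\eta_l\lambda/4)^K}{K\eta_l},\qquad \gamma_t=\zeta+(1-\eta\alpha')^t\le3 .
\]
Both $\alpha$ and $4\alpha'$ lie in $[0.98\lambda,\lambda]$. In particular $\alpha'\le\alpha/3$ and $\eta\sum_{t<T}\gamma_t^2=O(\Gamma)$.

Call time $t$ \emph{good} if $w^t$ satisfies the following conditions.
\begin{itemize}
\item[(G1)] $v_z=0$ for $z\notin A$, and $x_b=0$ for $b\notin\cC_A$.
\item[(G2)] $|y-\frac12(1-(1-\eta\alpha')^t)|\le\frac1{20n}$ and $\|v-(1-(1-\eta\alpha)^t)\mu\|\le\frac1{20n}$.
\item[(G3)] $Y_b^t:=\|Px_b\|^2/(\omega\gamma_t)^2\le C_Y$ for all $b$.
\item[(G4)] $\|P^\perp x_b\|^2\le C_Z\omega^2\Gamma$ for all $b$.
\end{itemize}
Time $0$ is good. At a good time, \eqref{omega} and $\Lambda\ge9C_Y$ give $\|Px\|\le\gamma_t/3\le1$. So $w^t$ lies in the convex set $\mathcal R$ defined by (G1), (G4), $|y-\frac12|\le1$, $\|v\|\le2$ and $\|Px\|\le2$.

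In a neighborhood of any point of $\mathcal R$, the loss of a training sample $z\in A$ simplifies in three ways.
\begin{itemize}
\item We have $\|\nabla f_z\|<1/2$, so $[f_z]=f_z$.
\item We have $x\in\cK_z$. Indeed, each $A'\not\ni z$ differs from $A$, so on $\mathcal R$ its constraint sum is at most $\frac23R^2$ by (G1), (G4) and \eqref{code}.
\item Only the summand $A$ of $h_z$ can be nonzero, by (G1), and $\varphi$ acts there as the identity.
\end{itemize}
Let $\bar h_i$ be the average of $h_z$ over $A_i$. A local step from a point of $\mathcal R$ moves $y$ toward $\frac12$, leaves $P^\perp x$ unchanged, and maps
\[
v\mapsto(1-\eta_l\lambda)v+\eta_l\lambda(\mu_i-\nabla_v\bar h_i),\qquad Px\mapsto(1-\eta_l\lambda)Px-\eta_l\lambda\nabla_x\bar h_i .
\]
The gradient $\nabla\psi_A(v)$ is parallel to $v$ minus its projection onto $J_A$, so it is supported on $A$. The gradient $\nabla_x\bar h_i$ is supported on the blocks in $\cC_A$. Hence local steps preserve $\mathcal R$. Unrolling them shows that, at a good time, the components of $G_i(w^t)$ are
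\begin{equation}\label{G}
y:\ \alpha'(y-\tfrac12),\qquad y':\ \sigma_i/4,\qquad v:\ \alpha(v-\mu_i+\rho_i),\qquad x_b:\ \alpha(Px_b+s_i)\ \ (b\in\cC_A),
\end{equation}
and all others are zero. Here $\rho_i$ is supported on $A$, $\|\rho_i\|\le1/(100n)$, and
\[
s_i=\pi_i\,\frac{c_0\omega}{n^2m}\sum_{z\in A_i}u_z,
\]
where $\pi_i\in[0,1]$ is a weighted average of $\psi_A$ along the local run.

Let $t_1=\lceil2/(\alpha\eta)\rceil$. If $t\ge t_1$, then (G2) gives $v_z\ge0.8/n$ on $A$. Along the local run, $v_z\ge(0.98\cdot0.8-0.01)/n\ge1/(2n)$ on $A$, so $\pi_i=1$. The normalized seeds $\hat s_i=s_i/(\omega\gamma_t)$ are pairwise orthogonal. Since $m^{-1/2}\le\gamma_t\le3$,
\begin{equation}\label{seed}
\tfrac{c_0}3\,\iota_t\le\|\hat s_i\|\le n^{-2},\qquad\text{where }\iota_t=n^{-5/2}\,\one\{t\ge t_1\}.
\end{equation}

Finally, $n\ge2m$ gives $\frac1{2\sqrt m}\le\|\theta\mu-\mu_i\|\le\frac2{\sqrt m}$ for all $\theta\in[0,1]$. By (G2), the first three components in \eqref{G} therefore have joint norm $\asymp\gamma_t$. The $x$ component has norm at most $\gamma_t$. Thus
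\begin{equation}\label{norm}
\|G_i(w^t)\|\asymp\gamma_t ,
\end{equation}
with constants independent of $C_Y$, $C_Z$ and $\Lambda$.

\medskip
\textbf{Step 3: One round in one block.}
Let $\Xi^t=\frac\eta N\sum_ie(G_i(w^t))$. Condition on the past at a good time $t$, and fix $b\in\cC_A$. Put
\[
\hat x=\frac{Px_b}{\omega\gamma_t},\qquad Y=Y_b^t=\|\hat x\|^2,\qquad \xi=\frac{\Xi_b^t}{\omega\gamma_t},\qquad g_i=\alpha(\hat x+\hat s_i).
\]
The coordinates of $\xi$ are independent, and each is a sum of $N$ independent centered terms. By \eqref{var}, \eqref{omega} and \eqref{norm}, the $i$th term of $\xi_j$ is bounded by
\[
\delta_i=\frac{\|G_i(w^t)\|}{\gamma_t\sqrt p}\asymp p^{-1/2}.
\]
Its variance lies between $\frac\eta N\delta_i|g_{ij}|-\frac{\eta^2}{N^2}g_{ij}^2$ and $\frac\eta N\delta_i|g_{ij}|$.

Each $g_i$ lies in the range of $P$, so Lemma~\ref{lem:kashin} gives $\delta_i\|g_i\|_1\asymp\|g_i\|$. Also $\eta\|g_i\|\le(\sqrt{C_Y}+1)/\ln n$. So for $n\ge n_0$, the subtracted terms remove at most half of the total variance. Consequently,
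\[
V_b^t:=\E\|\xi\|^2\asymp\frac\eta N\sum_i\|\hat x+\hat s_i\| .
\]
For $i\ne j$, orthogonality gives $\|\hat x+\hat s_i\|+\|\hat x+\hat s_j\|\ge\|\hat s_i-\hat s_j\|\ge\|\hat s_i\|$. Since $\|\hat x\|\le\|\hat x+\hat s_i\|+\|\hat s_i\|$, the same sum is at least $\frac13(\|\hat x\|+\|\hat s_i\|)$. Averaging over pairs and using \eqref{seed}, we obtain
\begin{equation}\label{V}
c_1\eta(\sqrt Y+\iota_t)\le V_b^t\le C_1\eta(\sqrt Y+1).
\end{equation}
By (G3), each coordinate of $\xi$ has variance $O(\eta/\sqrt p)$. For $\Pi\in\{P,P^\perp\}$ and $u$ in its range, Lemma~\ref{lem:quad} then gives
\begin{equation}\label{fluct}
\Var\|u-\Pi\xi\|^2=O\big(\eta p^{-1/2}(1+\|u\|^2)\big).
\end{equation}
The constant in \eqref{fluct} depends on $C_Y$, but $c_1$ and $C_1$ do not.

Let $\hat s$ be the average of the $\hat s_i$, and let $u=(1-\eta\alpha)\hat x-\eta\alpha\hat s$. By \eqref{G},
\[
Y_b^{t+1}=(\gamma_t/\gamma_{t+1})^2\,\|u-P\xi\|^2,\qquad 1\le(\gamma_t/\gamma_{t+1})^2\le(1-2\eta\alpha/3)^{-1}.
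\]
Expanding the square for the lower bound, and using convexity for the upper bound,
\[
(1-\eta)Y-\eta n^{-2}\sqrt Y\le\|u\|^2\le(1-\eta\alpha)Y+\eta\alpha .
\]
Recall that $\E\|u-P\xi\|^2=\|u\|^2+V_b^t/2$. The conditional drift $\Phi_b^t=\E Y_b^{t+1}-Y$ therefore satisfies
\[
-\eta Y-\eta n^{-2}\sqrt Y+V_b^t/2\ \le\ \Phi_b^t\ \le\ -\eta\alpha Y/3+2\eta\alpha+V_b^t .
\]
Put $c_2=\min\{1,c_1/8\}$. By \eqref{V}, there is a constant $C_2$, depending only on $C_1$, such that
\begin{equation}\label{drift}
\eta\big(2c_2(\sqrt Y+\iota_t)-Y\big)\le\Phi_b^t\le\tfrac{\eta\alpha}4(C_2-Y).
\end{equation}
Set $C_Y=C_2+2$. Choose $C_Z$ so that $\frac12C_1(\sqrt{C_Y}+1)\,\eta\sum_{t<T}\gamma_t^2\le(C_Z-1)\Gamma$.

\medskip
\textbf{Step 4: All times are good.}
Let $T^*$ be the minimum of $T$ and the first time that is not good. We consider three kinds of martingales, all stopped at $T^*$.

\emph{(M1)} The $(y,v)$ part of $\sum_{j<t}\Xi^j$. It has $n^2+1$ coordinates. By \eqref{var} and \eqref{norm}, each increment has second moment $O(\eta\nu n/\sqrt d)$. The final second moment is $O(n^{-8})$.

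\emph{(M2)} For $b\in\cC_A$, the process $M_b^t=Y_b^t-\sum_{j<t}\Phi_b^j$. By \eqref{fluct}, its final second moment is $O(\tau/\sqrt p)=O(n^{-8})$.

\emph{(M3)} For $b\in\cC_A$ and each of the two weight sequences $\theta_j=1$ and $\theta_j=(T-1-j)/T$, the process
\[
\|Z_b^t\|^2-\frac{\omega^2}2\sum_{j<t}\theta_j^2\gamma_j^2V_b^j,\qquad\text{where } Z_b^t=-\sum_{j<t}\theta_jP^\perp\Xi_b^j .
\]
It is a martingale by Lemma~\ref{lem:quad}, so the stopped $\|Z_b^t\|^2$ has mean $O(\omega^2\Gamma)$. By \eqref{fluct}, increment $j$ has conditional variance $O\big(\eta p^{-1/2}\omega^2\gamma_j^2(\|Z_b^j\|^2+\omega^2)\big)$. The final second moment is $O(\omega^4\Gamma^2n^{-9})$.

Let $\mathcal H$ be the event that these martingales stay bounded by $1/(100n)$, $n^{-3}$ and $\omega^2\Gamma/n$, respectively. Doob's inequality and a union bound give $\Pr(\mathcal H)\ge1-O(r/n^2)\ge1/2$. We show that on $\mathcal H$ the time $T^*$ is good.

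Condition (G1) holds by \eqref{G}, since the quantizer preserves zero coordinates.

For (G2), the error in $v$ obeys $\varepsilon^{t+1}=(1-\eta\alpha)\varepsilon^t-\eta\alpha\bar\rho^{\,t}-\Xi_v^t$ with $\varepsilon^0=0$, where $\bar\rho^{\,t}$ is the average of the $\rho_i$. The terms $\bar\rho^{\,t}$ contribute at most $1/(100n)$. By summation by parts, the noise contributes at most twice the bound on (M1). The total is below $1/(20n)$. The same argument applies to $y$.

For (G3), put $\tilde Y^t=Y_b^t-M_b^t$. By \eqref{drift}, $\tilde Y^{t+1}\le\tilde Y^t+\frac{\eta\alpha}4(C_2+1-\tilde Y^t)$. Induction gives $\tilde Y^t\le C_2+1$, so $Y_b^t\le C_Y$ for $t\le T^*$.

For (G4), \eqref{G} shows that $P^\perp x_b^t=Z_b^t$ with unit weights. The bound follows from (M3), \eqref{V} and the choice of $C_Z$.

Hence, on $\mathcal H$, we have $T^*=T$ and every $t\le T$ is good.

\medskip
\textbf{Step 5: Every block in $\cC_A$ is activated.}
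Work on $\mathcal H$, fix $b\in\cC_A$, and let $X^t=\min\{\tilde Y^t,c_2^2/2\}$. If $Y_b^t\le c_2^2$, then \eqref{drift} gives $\Phi_b^t\ge c_2\eta(\sqrt{Y_b^t}+\iota_t)$. Otherwise it gives $\tilde Y^{t+1}\ge(1-\eta)Y_b^t-n^{-3}\ge c_2^2/2$. In both cases,
\[
X^{t+1}\ge\min\Big\{c_2^2/2,\ X^t+c_2\eta\big(\sqrt{Y_b^t}+\iota_t\big)\Big\}.
\]
So $X^t$ is nondecreasing from $X^0=0$. By time $t_1+\lceil1/\eta\rceil$, the seed term gives $X^t\ge c_2n^{-5/2}\ge2n^{-3}$. From then on, $Y_b^t\ge X^t-n^{-3}\ge X^t/2$.

It follows that $X^t$ passes from a level $s$ to $\min\{2s,c_2^2/2\}$ in at most $1+2\sqrt s/(c_2\eta)$ rounds. Summing over the levels $s=2^jn^{-3}\le1$, $j\ge1$, gives $3\log_2n+O(1/\eta)$ rounds. This is $O(1/\eta)$ because $\eta\le1/\ln n$. Thus there is a constant $C_3$, with $C_3/\eta\ge t_1$, such that
\begin{equation}\label{on}
Y_b^t\ge c_2^2/4\quad\text{and}\quad V_b^t\ge c_1c_2\eta/2\qquad\text{for }C_3/\eta\le t<T .
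\end{equation}

\medskip
\textbf{Step 6: The population loss.}
Take $\tau_0=4(C_3+2)$. The interval $[C_3/\eta,T/2]$ contains at least $T/4\ge2/\eta$ rounds, and both weight sequences are at least $1/4$ on it. We have $\gamma_t\ge\zeta$ throughout, and $\gamma_t=\Omega(1)$ during the first $\lceil1/\eta\rceil$ of these rounds. So $\eta\sum\gamma_t^2=\Omega(\Gamma)$ over this interval. By (M3) and \eqref{on}, on $\mathcal H$,
\[
\|Z_b^T\|^2\ge c_3\omega^2\Gamma\qquad\text{for every }b\in\cC_A .
\]
For the two weight sequences, $Z_b^T$ equals $P^\perp x_b^T$ and $P^\perp\bar x_b$, respectively.

Let $x$ be either $x^T$ or $\bar x$, and let $z\notin A$. Then the constraint indexed by $A$ appears in $\cK_z$. The choice of $\Lambda$ gives $R^2\le c_3r\omega^2\Gamma/4$. Using \eqref{omega},
\[
\dist(x,\cK_z)^2\ge\Big(\sqrt{c_3r\omega^2\Gamma}-R\Big)^2\ge\frac{c_3}{16\Lambda}\,\nu^2\Gamma .
\]
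A fresh $z$ lies outside $A$ with probability $1-1/n$, and $H(s)\ge\frac12\min\{1,s^2\}$. By \eqref{test}, with probability at least $1/4$ both outputs have $F(w)-F(w^*)=\Omega(\min\{1,\nu^2\Gamma\})$. This difference is always nonnegative, so the theorem follows. \hfill$\Box$

\medskip
\emph{Justification of Remark~\ref{rem:hess}.} Without compression $\Xi^t=0$, so (G1)--(G4) hold at all times by the same recursions. For the uncompressed run, and for the quantized run on $\mathcal H$, we have $\bar w\in\mathcal R$. Since $t_1\le T/4$, (G2) gives $\bar v_z\ge(\frac34\cdot0.8-\frac14\cdot0.05)/n>1/(2n)$ on $A$. So $\psi_A=1$ near $\bar w$, and each $h_z$ is linear there. The Hessian of $\hat F$ at $\bar w$ is thus that of the fixed quadratic part of $f_z$.

\subsection{Proof of Corollary \ref{cor}}
For part 1, combine Lemma~\ref{lem:comp} with the two theorems. The middle term of Theorem~\ref{thm:up} is absorbed, because $\eta q_a\zeta^2/N\le\nu\zeta^2\le1/\tau+\tau\nu^2\zeta^2$.

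In parts 2 and 3 we have $q=\kappa$, so $\nu=\eta q/N$. For part 2, take $\sigma_g=0$. Then $\nu=1/32$, $\tau\asymp\sqrt n$ and $\zeta^2=N/n\le n^{-1/2}$, and the claims follow from the two theorems.

For part 3, note that $T=\tau q/(N\nu)$. By Theorem~\ref{thm:low}, excess risk $\epsilon$ with $Q_a$ forces $\tau=\Omega(1/\epsilon)$ and $\nu^2(1+\tau\zeta^2)=O(\epsilon)$. Hence $1/\nu=\Omega(\epsilon^{-1/2}+\zeta/\epsilon)$, which gives the lower bound on $T$. For the upper bounds, apply Theorem~\ref{thm:up} with $K=\eta_g=1$ and $\tau\asymp1/\epsilon$. Take $\nu\asymp\min\{\sqrt\epsilon,\epsilon/\zeta\}$ for $Q_a$, and $\nu\asymp\min\{1,\epsilon/\zeta^2\}$ for $\tilde Q_q$. \hfill$\Box$

\end{document}
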